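# FRACTAL DIMENSION AND LOCAL TIME OF UNPREDICTABLE NON-GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of fractal dimension rest on the Gaussian formula $D=2-\frac12\alpha$, where $\alpha$ is the fractal index. We show that, for $0<\alpha<2$, normality may be replaced by unpredictability. Delete a piece of length $r$ from a continuous trace, and predict the change of height across the gap from the increments on both sides. Suppose that, uniformly over short gaps and conditionally on the past, the error of the best predictor has second moment at least of order $r^\alpha$ and fourth moment at most of order $r^{2\alpha}$. We prove that the process then has a jointly continuous local time. If also the variogram is $O(r^\alpha)$, the Gaussian formula holds and a pooled cosine periodogram estimates $D$ consistently. No densities or independence are assumed. For continuous, integrable, self-similar processes with stationary increments and index $0<H<1$, we prove a dichotomy: almost surely, either $D=2-H$ or the change of height across a gap can be recovered exactly.

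*Key words and phrases.* Fractal index, Hausdorff dimension, Hermite process, local nondeterminism, local time, rigidity, self-similar process, semiperiodogram.

## 1. Introduction.

**1.1. *General motivation.*** The roughness of a surface is usually reported as a fractal dimension, but what is measured is the slope of a periodogram or variogram on logarithmic axes. The first quantity describes the geometry of one profile, and the second describes second moments. Passing from one to the other requires a theorem.

Chan, Hall and Poskitt (1995), who introduced the semiperiodogram estimator, discuss this difficulty in their Section 1.4. They observe that almost every scaling law in use depends on such a theorem, and that one is generally available only for close relatives of Gaussian processes. Engineering surfaces need not be of that kind. In this paper we identify a property which does the work of normality and which prescribes no distributional form.

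**1.2. *Dimension and covariance.*** Let $X$ be a continuous stationary process whose covariance satisfies

$$\gamma(0)-\gamma(t)\sim c|t|^\alpha,\qquad t\to0, \tag{1.1}$$

where $c>0$ and $0<\alpha<2$. Throughout, $H=\frac12\alpha$, and $D$ is the Hausdorff dimension of the graph of $X$ over $[0,1]$. In the Gaussian case,

$$D=2-\tfrac12\alpha \tag{1.2}$$

almost surely [Adler (1981), Chapter 8]. The inequality $D\le2-\frac12\alpha$ needs no distributional assumption. The reverse inequality can fail, even for bounded paths which are Hölder continuous of order $H$.

The failure can occur as follows. A profile may spend nearly all its time on a thin set of preferred heights, like the strata in a cliff. Two separated pieces of it could then be aligned vertically by matching their strata. Our results show that, when such alignment is impossible in a suitable sense, (1.2) holds.

**1.3. *Summary.*** Theorem 2.1 assumes only that the future of the trace can slip relative to its past, across a gap of length $r$, by an amount of order $r^H$, with conditional probability bounded below. It yields a jointly continuous local time, with the same upper modulus in time as for fractional Brownian motion. Under an additional upper bound on the variogram, Theorems 2.2 and 2.3 deduce (1.2) and the consistency of a periodogram-based estimator. Theorem 2.4 treats continuous, integrable, self-similar processes with stationary increments, for which a purely qualitative hypothesis suffices. Examples are given in Section 3 and proofs in Section 4.

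**1.4. *Earlier work.*** Hall and Roy (1994) studied (1.2) for pointwise transformations of Gaussian processes, and Chan and Wood (2004) developed estimation in that model. Gneiting, Ševčíková and Percival (2012) review the subject. Cont and Das (2026) estimate a variation index from a single path without a Gaussian model. Whether such an index determines Hausdorff dimension is a separate question.

The general lower bounds known to us for self-similar and locally self-similar processes use the energy method. They require bounds on densities, small-ball probabilities or characteristic functions; see Kôno (1986), Xiao and Lin (1994) and Benassi, Cohen and Istas (2003). Particular series have been handled through their special structure, for example by Ren and Shen (2021), Liu (2026) and Lai, Lau and Zhang (2026).

Closest to Theorem 2.1 is the theory of local nondeterminism, due to Berman (1973) and Pitt (1978). For Gaussian processes it derives continuous local times from lower bounds on conditional variances, and Xiao (1997) obtained the modulus (2.3) below. The non-Gaussian extensions of Berman (1983), Nolan (1989) and Kerchev, Nourdin, Saksman and Viitasaari (2021) work with joint densities or joint characteristic functions. Our condition involves the law of an increment only at the scale of that increment, and a single uncertain sign can fulfil it.

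Several ideas in the proofs are borrowed. Gaining a fixed amount of cancellation at each scale is reminiscent of Dolgopyat (1998). We use the John–Nirenberg inequality in the manner of Lê (2022). The upper bound for $D$ is essentially that of Roueff (2003). Theorem 2.4 combines Hopf's argument with recurrence and periods of cocycles [Atkinson (1976), Schmidt (1977)] and with averaging over scales [Hochman and Shmerkin (2012)]. Its exceptional case is analogous to the rigidity of point processes studied by Ghosh and Peres (2017).

## 2. Conditions and main properties.

**2.1. *Introduction and summary.*** Section 2.2 introduces our condition, and Section 2.3 states its consequences. In those sections $X$ is any continuous process on $[0,1]$; stationarity is not needed. Subtracting $X(0)$ affects none of our conclusions, so we take $X(0)=0$ and put $\mathcal F_s=\sigma\{X(t):t\le s\}$. Section 2.4 treats self-similar processes, and Section 2.5 discusses the scope of the results. The letter $C$ denotes a constant whose value may change.

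**2.2. *The slip condition.*** We say that $X$ satisfies the *slip condition* if there is $\delta\in(0,1)$ with the following property. For each gap $[s,s+r]\subseteq[0,1]$ with $0<r\le\delta$, one can construct a pair $(X,X^*)$ of copies of the process which agree on $[0,s]$ and satisfy

$$P\bigl\{X^*-X\text{ equals a constant }V\text{ on }[s+r,1],\ \ \delta r^H\le|V|\le\delta^{-1}r^H\bigm|\mathcal F_s\bigr\}\ge\delta\quad\text{a.s.} \tag{2.1}$$

The value $V$ may be random.

The condition can be checked by moments. Let $\mathcal O$ be the $\sigma$-field generated by the increments within $[0,s]$ and the increments within $[s+r,1]$. Put

$$\Delta=X(s+r)-X(s),\qquad Z=\Delta-E(\Delta\mid\mathcal O).$$

Thus $Z$ is the error of the best, possibly nonlinear, predictor of the change of height across the gap. Suppose that, for positive constants $c_1,c_2$ and all sufficiently short gaps,

$$E(Z^2\mid\mathcal F_s)\ge c_1r^\alpha,\qquad E(Z^4\mid\mathcal F_s)\le c_2r^{2\alpha}\quad\text{a.s.} \tag{2.2}$$

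Then (2.1) holds. To see this, let $X$ and $X^*$ be conditionally independent and identically distributed given $\mathcal O$. They agree before the gap and differ by $V=Z^*-Z$ after it. Moreover,

$$E(V^2\mid\mathcal F_s)\ge2c_1r^\alpha,\qquad E(V^4\mid\mathcal F_s)\le16c_2r^{2\alpha}.$$

By the Paley–Zygmund inequality, $V^2\ge c_1r^\alpha$ with conditional probability at least $c_1^2/(16c_2)$. By Markov's inequality, $|V|>\delta^{-1}r^H$ with conditional probability at most $16c_2\delta^4$. It remains to take $\delta$ small.

**2.3. *Local time, dimension and estimation.*** The local time $L(B,\cdot)$ on an interval $B$ is the density, if it exists, of the image under $X$ of Lebesgue measure on $B$.

**THEOREM 2.1.** *Assume condition (2.1), with $0<H<1$. With probability 1, $X$ has a local time such that $L([0,t],y)$ is jointly Hölder continuous in $(t,y)$, and*

$$\sup_yL(B,y)\le C|B|^{1-H}\{\log(1/|B|)\}^H \tag{2.3}$$

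*for all sufficiently short intervals $B\subseteq[0,1]$. The constant $C$ depends only on $H$ and $\delta$.*

For the next two results we also suppose that

$$E\{X(t)-X(s)\}^2\le C|t-s|^\alpha,\qquad s,t\in[0,1], \tag{2.4}$$

which follows from (1.1).

**THEOREM 2.2.** *Assume (2.1) and (2.4). With probability 1, the graph of $X$ over every nondegenerate interval has dimension $2-\frac12\alpha$. Furthermore, $\{t:X(t)=y\}$ has dimension $1-\frac12\alpha$ for almost every $y$ in the nonempty open set where $L([0,1],y)>0$.*

Thus (1.1) and (2.2) together imply (1.2). To estimate $D$, define

$$J_j=\Bigl\{\int_0^1X(t)\cos(\pi jt)\,dt\Bigr\}^2,\qquad S_k=\sum_{j>k}J_j,\qquad\hat D_k=2+\frac{\log S_k}{2\log k}.$$

Like Chan, Hall and Poskitt (1995), we use only cosines. We pool the ordinates before taking logarithms, so that their individual distributions are not needed.

**THEOREM 2.3.** *Under (2.1) and (2.4), $\hat D_k\to D$ with probability 1.*

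**2.4. *Self-similar processes.*** Now let $X$ be a continuous process on $\mathbb R$ with stationary increments, such that $c^{-H}X(c\,\cdot)$ has the law of $X$ for every $c>0$. If its variance is finite, its variogram is proportional to $|t|^\alpha$. The two pieces outside the gap $[0,1]$ are

$$X^-=\{X(t):t\le0\},\qquad X^+=\{X(1+t)-X(1):t\ge0\}.$$

**THEOREM 2.4.** *Let $X$ be as just described, with $0<H<1$ and $E|X(1)|<\infty$. There is a Borel function $\varphi$ such that, with probability 1,*

$$D=2-H\qquad\text{or}\qquad X(1)=\varphi(X^-,X^+).$$

*If the increments are ergodic, and $X(1)$ is not almost surely a function of $(X^-,X^+)$, then $D=2-H$ with probability 1.*

Hence, for ergodic increments with finite variance, (1.2) holds as soon as $E\operatorname{var}\{X(1)\mid X^-,X^+\}$ is nonzero.

**2.5. *Discussion.*** The mechanism behind Theorem 2.1 is as follows. A preference for certain heights near a level $y$ makes an oscillatory integral over the visits to that neighbourhood large. Divide the visits into an earlier and a later half. The integral can nearly double only if the two halves contribute nearly the same complex number. A slip between them rotates the second contribution and leaves the first unchanged. A fixed proportion is therefore lost at every doubling, and the integral grows like a power less than 1 of the time spent near $y$.

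Our conditions are sufficient, and we do not claim that they are necessary, or that the alternatives in Theorem 2.4 are exclusive. The formula for $D$ passes from $X$ to $g(X)$ whenever $g$ has a continuous nonvanishing derivative, whether or not $g(X)$ satisfies (2.1). Our Hölder exponent in $y$ depends on $\delta$ and is not claimed to be optimal. Theorem 2.3 gives no rate of convergence.

## 3. Examples.

**3.1. *Gaussian processes and independent contamination.*** Let $X$ be continuous, stationary and Gaussian, with spectral density at least $c(1+|\omega|)^{-1-\alpha}$. Let $h$ be the continuous function which vanishes outside $[s,2]$, equals 1 on $[s+r,1]$ and is linear on the two remaining intervals. Then

$$|\hat h(\omega)|\le C(1+|\omega|)^{-1}(1+r|\omega|)^{-1},$$

so the squared reproducing kernel norm of $h$ is $O(r^{-\alpha})$. Hence $X$ has the law of $X_0+c'r^HNh$, where $c'>0$ is fixed and $N$ is standard normal and independent of $X_0$. Resampling $N$ gives (2.1).

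Condition (2.1) is preserved when any independent continuous process is added, since the same path may be added to both copies.

**3.2. *Dependent signs.*** Let $\frac12<b<H<1$, put $\phi(t)=\min(1,t_+)$, and define

$$X(t)=\sum_{k\ge0}2^{-kH}\sum_{0\le j<2^k}\varepsilon_{kj}\,\phi(2^kt-j),\qquad\varepsilon_{kj}=\pm1.$$

Assume that each sign, given all the others, takes either value with probability at least $p>0$. Assume also that any sum of $n$ consecutive signs in one row has $L^2$ norm at most $Cn^b$. The dependence is otherwise arbitrary.

By dyadic chaining, the largest partial sum in row $k$ has $L^2$ norm $O(2^{kb})$, so the series converges uniformly. An increment over length $r$ has norm at most

$$C\sum_k2^{-kH}\min\{2^kr,(2^kr)^b\}=O(r^H),$$

which is (2.4). Every gap of length $r$ contains a dyadic interval of length at least $r/4$. Resampling the corresponding sign, given the others, proves (2.1). Theorems 2.1–2.3 therefore apply.

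**3.3. *Hermite processes.*** For $k\ge1$ and $\frac12<H<1$, the Hermite process of Taqqu (1979) is the multiple Wiener integral

$$X(t)=I_k\Bigl(\int_0^te_u^{\otimes k}\,du\Bigr),\qquad e_u(x)=(u-x)_+^{-(1+d)/2},\quad d=2(1-H)/k.$$

It satisfies (2.4). We verify (2.1).

Let $h_0$ be the Riemann–Liouville derivative of order $(1-d)/2$ of a smooth nonnegative bump supported in $(0,1)$, normalised in $L^2(\mathbb R)$. Then $\phi(u)=\int e_uh_0$ is a positive multiple of the bump. For $h(x)=r^{-1/2}h_0\{(x-s)/r\}$ we have

$$\int e_uh=r^{-d/2}\phi\{(u-s)/r\},$$

which vanishes outside the gap.

Split the white noise into its coordinate $N=I_1(h)$ and an independent remainder, and expand $X$ in Hermite polynomials of $N$. The increments on each side of the gap depend only on the remainder. Also, $\Delta=\sum_{j\le k}a_j\mathrm{He}_j(N)$, where the $a_j$ depend only on the remainder and $a_k=r^H\int\phi^k$.

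Replace $N$ by $\lambda N+(1-\lambda^2)^{1/2}N'$, with $N'$ a new standard normal variable. Given the remainder, the resulting slip $V$ has second moment $2\sum_jj!\,a_j^2(1-\lambda^j)$. Choose $\lambda\in[0,1]$, as a function of the remainder, so that this equals $a_k^2$. The new process has the law of $X$. By hypercontractivity [Janson (1997), Chapter 5], the conditional fourth moment of $V$ is at most $9^ka_k^4$. Now (2.1) follows as in Section 2.2.

Thus Hermite processes of every order have jointly continuous local times satisfying (2.3). Joint continuity for $k=2$ is due to Kerchev, Nourdin, Saksman and Viitasaari (2021).

**3.4. *Failure of the formula.*** The following construction shows that the second alternative in Theorem 2.4 cannot be omitted. It uses known self-affine functions; compare Kamae (2001).

Fix $2\le m<n$. Take a walk of $n$ steps $\pm1$ from 0 to $m$, within $[0,m]$, which crosses $[i-1,i]$ exactly $\tau_i$ times. Any positive odd $\tau_i$ with sum $n$ are possible. Let $f$ be the continuous function with $f(0)=0$ and $f(1)=1$ whose graph consists of $n$ copies of itself, placed along the walk. The copies are shrunk by $1/n$ horizontally and $1/m$ vertically, and are reflected left to right at downward steps. Then $f$ is Hölder continuous of order $H=\log m/\log n$, and its graph has dimension

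$$\log_m\sum_{i=1}^m\tau_i^H. \tag{3.1}$$

See McMullen (1984) and Urbański (1990); the reflections merely relabel horizontal digits.

Let $F$ be $f$ or $f(1-\cdot)$ with equal probabilities, extended by constants, and let $U$ be independent and uniform on $[0,1]$. Put

$$Y_k(t)=m^k\{F(U+n^{-k}t)-F(U)\}.$$

For $k'>k$, self-affinity couples $Y_{k'}$ and $Y_k$ so that they agree on $[-R,R]$ with probability at least $1-2Rn^{-k}$. The laws therefore converge in total variation on bounded intervals. The limit $Y$ has stationary increments, and $Y(n\,\cdot)$ has the law of $mY$.

With $U'$ a further uniform variable, $X(t)=m^{-U'}Y(n^{U'}t)$ is self-similar with stationary increments. It has a nonrandom Hölder bound, hence the covariance of a fractional Brownian motion, and its dimension is (3.1). The process $X(t)-\int_0^\infty e^{-u}X(t-u)\,du$ is bounded and stationary, and differs from $X$ by a function with bounded derivative. It satisfies (1.1) and has the same dimension.

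Finally, fix $b,H_0\in(0,1)$. Take about $m^b$ of the $\tau_i$ to be about $m^{1/H_0-b}$, and the rest to be 1. As $m\to\infty$, we have $H\to H_0$, and (3.1) tends to $1+b(1-H_0)$. The resulting pairs $(H,D)$ are therefore dense in the region $0<H<1$, $1<D<2-H$.

## 4. Proofs.

**4.1. *Proof of Theorem* 2.1.** We need two lemmas. The first is the John–Nirenberg inequality. Write $\operatorname{osc}(M;I)$ for the diameter of $M(I)$.

**LEMMA 4.1.** *Let $M$ be a complex process on $[u,v]$, adapted to $(\mathcal H_t)$ and Lipschitz with a nonrandom constant. Suppose that $E\{|M(v)-M(t)|\mid\mathcal H_t\}\le\Lambda$ a.s. for every $t$. Then, for an absolute constant $C_0$ and all $p\ge1$,*

$$\bigl[E\{\operatorname{osc}(M;[u,v])^p\mid\mathcal H_u\}\bigr]^{1/p}\le C_0\,p\,\Lambda.$$

PROOF. We may assume $\Lambda>0$. Choose a finite grid on each cell of which $M$ varies by at most $\Lambda$. For grid-valued stopping times $\tau\le\tau'$, comparison with $M(v)$ gives

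$$E\{|M(\tau')-M(\tau)|\mid\mathcal H_\tau\}\le2\Lambda.$$

Starting at $u$, record the successive grid points at which $M$ has moved more than $4\Lambda$ from its last recorded value. Each further record has conditional probability at most $\frac12$, and each move is at most $5\Lambda$. Thus

$$P\{\sup|M-M(u)|>5k\Lambda\mid\mathcal H_u\}\le2^{-k},\qquad k\ge1,$$

which implies the result. □

Fix an even real Schwartz function $\chi$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For any kernel write $\chi_\rho(y)=\rho^{-1}\chi(y/\rho)$. For $\ell\ge1$, put

$$w(y)=(1+|y|/\ell)^{-2}.$$

Let $\mathcal C$ be the class of continuous $g$ with $|g|\le w$ whose Fourier transforms vanish outside $[-1/\ell,1/\ell]$.

We have $w(y+z)\le w(y)(1+|z|/\ell)^2$, and $g'=g*(\chi_\ell)'$ for $g\in\mathcal C$. Hence there is an absolute constant $C_1$ such that, with $\eta=C_1/\ell$,

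$$|w(y+z)-w(y)|\le\eta\,w(y),\qquad g_z:=\eta^{-1}g'(\cdot+z)\in\mathcal C, \tag{4.1}$$

whenever $g\in\mathcal C$ and $|z|\le1$. We write $E_F$ for expectation given an event $F$ of positive probability.

**LEMMA 4.2.** *Assume (2.1). There are $\ell\ge1$, $\beta\in(0,1)$ and $C$, depending only on $\delta$, with the following property. Let $0<\rho\le1$ and $y\in\mathbb R$, define $r$ by $r^H=\frac12\delta\rho$, and put $Y=(X-y)/\rho$. For every interval $B=[s_0,s_1]\subseteq[0,1]$, $F\in\mathcal F_{s_0}$, $g\in\mathcal C$ and $1\le|\xi|\le4$,*

$$E_F\Bigl|r^{-1}\int_Be^{i\xi Y(t)}g\{Y(t)\}\,dt\Bigr|\le C\Bigl[E_F\,r^{-1}\int_Bw\{Y(t)\}\,dt\Bigr]^\beta. \tag{4.2}$$

PROOF. *Step* 1: *a change of clock.* For $t\in B$, put

$$W(t)=r^{-1}\int_{s_0}^tw(Y),\qquad A_g(t)=r^{-1}\int_{s_0}^te^{i\xi Y}g(Y).$$

For $u\ge0$, let $T(u)$ be the time at which $W$ reaches $u$, or $s_1$ if it does not. This is a stopping time. It is continuous in $u$, since $W$ is strictly increasing. The process $M_g(u)=A_g\{T(u)\}$ is adapted to $\mathcal H_u=\mathcal F_{T(u)}$ and has Lipschitz constant 1.

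For real $n>0$, define

$$\Lambda(n)=\sup\bigl\{E_F|M_g(v)-M_g(u)|^2\bigr\}^{1/2},$$

the supremum being over $g\in\mathcal C$, $0\le u\le v\le u+n$ and $F\in\mathcal H_u$. Clearly $\Lambda(n)\le\min(n,1/r)$. By Lemma 4.1, for $F\in\mathcal H_u$ and any interval $I\subseteq[u,\infty)$,

$$\{E_F\operatorname{osc}(M_g;I)^2\}^{1/2}\le2C_0\Lambda(|I|). \tag{4.3}$$

We shall prove that $\Lambda(n)\le Cn^\beta$.

Assume that $\eta\le\frac18$ and $n\ge2/\eta$. Fix $g$, $u$ and $F\in\mathcal H_u$, and let $\|\cdot\|$ be the $L^2$ norm given $F$. Put $m=u+n$, $v=u+2n$, $d=4\eta n$ and

$$a=M_g(m)-M_g(u),\qquad b=M_g(v)-M_g(m),$$

$$\mathcal E=4+\operatorname{osc}(M_g;[v-d,v+d])+\eta\int_{-1}^1\operatorname{osc}(M_{g_z};[m,m+2n])\,dz.$$

By (4.1) and (4.3),

$$\|\mathcal E\|\le4+2C_0\Lambda(8\eta n)+8C_0\eta\Lambda(n). \tag{4.4}$$

*Step* 2: *a slip between the two halves.* We claim that

$$\delta^5\|a\|^2\le96\bigl(\|a-b\|^2+\|\mathcal E\|^2\bigr). \tag{4.5}$$

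It suffices to prove the corresponding inequality for integrals over each event

$$F_j=F\cap\{(j-1)r<T(m)\le jr\}.$$

Put $s=jr$. If $s+r\ge s_1$, then $|b|\le2$ on $F_j$. Thus $|a|\le|a-b|+\mathcal E$ there, which is enough.

Otherwise, take the pair $(X,X^*)$ belonging to the gap $[s,s+r]$, and mark functionals of $X^*$ by an asterisk. Since $F_j\in\mathcal F_s$, this event occurs for both copies or for neither. On it, $T^*(m)=T(m)$ and $a^*=a$.

Let $\mathcal S$ be the event in (2.1), and work on $F_j\cap\mathcal S$. After time $s+r$ we have $Y^*=Y+z_0$, where $z_0=V/\rho$ satisfies $\frac12\delta^2\le|z_0|\le\frac12$. Therefore

$$\zeta=e^{i\xi z_0}\quad\text{satisfies}\quad|1-\zeta|\ge\tfrac14\delta^2.$$

The interval $[T(m),s+r]$ has length at most $2r$. So (4.1) gives

$$|W^*(t)-W(t)|\le2+\eta\{W(t)-m\},\qquad t\ge T(m).$$

For $t\le T(m+2n)$, the right side is at most $3\eta n<d$. Since $v+d\le m+2n$, it follows that

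$$T(v-d)\le T^*(v)\le T(v+d).$$

Also, after time $s+r$,

$$e^{i\xi Y^*}g(Y^*)=\zeta e^{i\xi Y}\Bigl\{g(Y)+\eta\int_0^{z_0}g_z(Y)\,dz\Bigr\}.$$

These facts give $|b^*-\zeta b|\le\mathcal E$. The first term of $\mathcal E$ covers the interval $[T(m),s+r]$, the second covers the change of endpoint from $T(v)$ to $T^*(v)$, and the third covers the integral over $z$.

Now use the identity

$$(1-\zeta)a=(a^*-b^*)+(b^*-\zeta b)-\zeta(a-b).$$

On $F_j$ it implies that

$$\tfrac1{16}\delta^4|a|^21_{\mathcal S}\le3\bigl(|a^*-b^*|^2+|a-b|^2+\mathcal E^2\bigr).$$

The variable $a1_{F_j}$ is $\mathcal F_s$-measurable, and $P(\mathcal S\mid\mathcal F_s)\ge\delta$. The variables $(a^*-b^*)1_{F_j}$ and $(a-b)1_{F_j}$ have the same law. Taking expectations gives an inequality involving only the law of $X$, and summing over $j$ proves (4.5).

*Step* 3: *iteration.* Put $K=21\delta^{-5/2}$. By (4.5),

$$\|a+b\|\le2\|a\|+\|a-b\|\le K\bigl(\|a-b\|+\|\mathcal E\|\bigr).$$

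By the parallelogram law,

$$\|a+b\|^2+\|a-b\|^2\le4\Lambda(n)^2.$$

Hence $x=(\|a+b\|-K\|\mathcal E\|)_+$ satisfies $x^2(1+K^{-2})\le4\Lambda(n)^2$. That is,

$$\|a+b\|\le\lambda\Lambda(n)+K\|\mathcal E\|,\qquad\lambda=2(1+K^{-2})^{-1/2}<2. \tag{4.6}$$

Choose $\beta\in(0,1)$ with $2^\beta>\lambda$. Then choose $\ell$ so large that $\eta\le\frac18$ and

$$\lambda_1:=\lambda+KC_0\{2(8\eta)^\beta+8\eta\}<2^\beta.$$

The number $C_*=\sup_n\Lambda(n)/n^\beta$ is finite. Apply (4.4) and (4.6) to increments of length at least $4/\eta$, and the Lipschitz bound to shorter ones. This gives

$$C_*\le\max\bigl\{(4/\eta)^{1-\beta},\ 4K+2^{-\beta}\lambda_1C_*\bigr\}.$$

Thus $C_*$ is bounded in terms of $\delta$ alone.

*Step* 4: *return to the original clock.* For any $n>0$,

$$|A_g(s_1)|\le\sum_{k\ge0}1\{W(s_1)>kn\}\operatorname{osc}(M_g;[kn,(k+1)n]).$$

The event $\{W(s_1)>kn\}=\{T(kn)<s_1\}$ belongs to $\mathcal H_{kn}$. For $F\in\mathcal F_{s_0}$, (4.3) therefore gives

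$$E_F|A_g(s_1)|\le2C_0C_*n^\beta\{1+n^{-1}E_FW(s_1)\}.$$

Taking $n=E_FW(s_1)$ proves (4.2). □

We turn to the theorem. For $\rho=1,\frac12,\frac14,\dots$, put

$$L^\rho(B,y)=\int_B\chi_\rho\{X(t)-y\}\,dt,\qquad Q^\rho=L^{\rho/2}-L^\rho.$$

Fix $B=[s_0,s_1]$ and $F\in\mathcal F_{s_0}$, and let $\mu(\rho)=\sup_yE_F|L^\rho(B,y)|$.

Convolving $w$ with a Fejér kernel and multiplying by a constant produces an integrable $\bar w\ge w$ whose Fourier transform vanishes outside $[-1,1]$. Since $\bar w=\bar w*\chi$,

$$E_F\int_Bw_\rho\{X(t)-y\}\,dt\le E_F\int\bar w_\rho(x-y)L^\rho(B,x)\,dx\le C\mu(\rho).$$

The Fourier transform of $\chi_{1/2}-\chi$ is supported in $1\le|\xi|\le4$. By a smooth partition of unity, $\chi_{1/2}-\chi$ is a finite linear combination of functions $e^{i\xi y}g(y)$ of the kind in Lemma 4.2. Since $r/\rho\le\rho^{(1-H)/H}$, that lemma gives

$$\sup_yE_F|Q^\rho(B,y)|\le C\rho^\sigma\mu(\rho)^\beta,\qquad\sigma=(1-\beta)(1-H)/H>0. \tag{4.7}$$

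Suppose that $|B|\le h\le1$, and let $\rho_0$ be the power of 2 in $(\frac12h^H,h^H]$. Trivially, $|L^{\rho_0}(B,y)|\le Ch^{1-H}$. Put $\nu(\rho)=1+h^{H-1}\mu(\rho)$. By (4.7),

$$\nu(\rho/2)\le\nu(\rho)\{1+C(\rho/\rho_0)^\sigma\},\qquad\rho\le\rho_0.$$

The product of these factors converges. So $\mu(\rho)\le Ch^{1-H}$, and the left side of (4.7) is at most $Ch^{1-H}(\rho/\rho_0)^\sigma$.

This holds for all such $B$ and $F$. We may therefore apply Lemma 4.1 to $t\mapsto Q^\rho([s_0,t],y)$, obtaining

$$\{E_F|Q^\rho(B,y)|^p\}^{1/p}\le Cp\,h^{1-H}(\rho/\rho_0)^\sigma,\qquad p\ge1,\ \rho\le\rho_0. \tag{4.8}$$

Consequently $L^\rho(B,y)$ converges in every $L^p$, uniformly in $y$. The limit $L(B,y)$ is additive in $B$ and satisfies

$$\{E_F|L(B,y)|^p\}^{1/p}\le Cp\,|B|^{1-H}. \tag{4.9}$$

As a function of $y$, $Q^\rho=Q^\rho*\chi_{\rho/4}$. Using (4.8) with $h=1$, we find that $Q^\rho(B,y)-Q^\rho(B,y')$ has $L^p$ norm at most $Cp\,\rho^\sigma\min(1,|y-y'|/\rho)$. Summing over $\rho$, and noting that $L^1(B,\cdot)$ is Lipschitz, gives

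$$\{E|L(B,y)-L(B,y')|^p\}^{1/p}\le Cp\,|y-y'|^{\min(\sigma,1/2)},\qquad|y-y'|\le1.$$

By this, (4.9) and Kolmogorov's criterion, $L([0,t],y)$ has a version which is locally Hölder continuous in $(t,y)$, with an exponent $\kappa>0$ depending only on $H$ and $\delta$.

For continuous $f$ of compact support, $\int f(y)L^\rho(B,y)\,dy\to\int_Bf\{X(t)\}\,dt$. Applying this to countably many $f$ and $B$, and using continuity, identifies $L$ as the local time. In particular, $L$ is nonnegative and vanishes outside the range of $X$.

It remains to prove (2.3). By (4.9), there is $c>0$ such that

$$E\bigl[\exp\{c|B|^{H-1}L(B,y)\}\bigm|\mathcal F_{s_0}\bigr]\le2.$$

Split $B$ into $k$ equal parts and condition successively. This gives $E\exp\{c(|B|/k)^{H-1}L(B,y)\}\le2^k$, whence

$$P\{L(B,y)>2c^{-1}k^H|B|^{1-H}\}\le e^{-k}.$$

Use this with $k=\lceil(2+1/\kappa)n\rceil$, for all dyadic intervals of length $2^{-n}$ and all $y\in2^{-n/\kappa}\mathbb Z\cap[-n,n]$. The total probability is summable in $n$. Hölder continuity extends the bound to the other values of $y$, with error $O(2^{-n})$. Any interval is covered by two dyadic intervals of comparable length, so (2.3) follows from the Borel–Cantelli lemma. □

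**4.2. *Proofs of Theorems* 2.2 *and* 2.3.** We first give the upper bounds.

**LEMMA 4.3.** *If $X$ is continuous and $E|X(t)-X(s)|\le C|t-s|^H$, then almost surely $D\le2-H$, and almost every level set has dimension at most $1-H$.*

PROOF. Put $X_k(t)=X(2^{-k}\lfloor2^kt\rfloor)$ and $d_k=|X(t)-X_k(t)|$. For each $t\in[0,1)$,

$$d_k\le k^2|X_{k+1}(t)-X_k(t)|\quad\text{for infinitely many }k.$$

Otherwise we would eventually have $d_{k+1}\ge(1-k^{-2})d_k>0$, contradicting $d_k\to0$.

Thus each point of the graph over $[0,1)$ is covered, for infinitely many $k$, by a family of $2^{k+1}$ rectangles of width $2^{-k-1}$ and expected height $O(k^22^{-kH})$. This family can be covered by $N_k$ squares of side $2^{-k}$, where $EN_k=O(k^22^{k(2-H)})$. The number $N_k(y)$ of rectangles meeting level $y$ satisfies $E\int N_k(y)\,dy=O(k^22^{k(1-H)})$. For every $\varepsilon>0$, therefore,

$$\sum_kN_k2^{-k(2-H+\varepsilon)}<\infty,\qquad\sum_kN_k(y)2^{-k(1-H+\varepsilon)}<\infty,$$

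almost surely and for almost every $y$. □

To prove Theorem 2.2, lift Lebesgue measure on an interval to the graph. By (2.3), a small square of side $h$ has mass at most $Ch^{2-H}\{\log(1/h)\}^H$. The mass distribution principle shows that the dimension is at least $2-H$. Next, by continuity of $X$ and $L$, the measure $L(\cdot,y)$ is supported on $\{t:X(t)=y\}$. When this measure is nonzero, (2.3) shows that the level set has dimension at least $1-H$. Lemma 4.3 completes the proof. □

For Theorem 2.3, extend $X$ to an even function of period 2. This preserves (2.4), and Parseval's identity gives

$$\int_{-1}^1\{X(t+u)-X(t)\}^2dt=16\sum_{j\ge1}J_j\sin^2(\tfrac12\pi ju).$$

Averaging over $0\le u\le1/k$ yields $ES_k=O(k^{-\alpha})$. By the Borel–Cantelli lemma along powers of 2, and monotonicity, almost surely

$$S_k\le k^{-\alpha+o(1)},\qquad\text{and hence}\qquad\sum_{j\le k}j^2J_j\le k^{2-\alpha+o(1)}.$$

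For the reverse bound, divide $[0,1]$ into equal cells of length $h$. A probability density bounded by $K$ has variance at least $1/(12K^2)$. By (2.3), the $L^2$ distance from $X$ to the functions constant on each cell is therefore at least $h^{H+o(1)}$.

On the other hand, apply Poincaré's inequality on each cell to the $k$th partial sum of the cosine series. This bounds the same distance by

$$(2S_k)^{1/2}+Ch\Bigl(\sum_{j\le k}j^2J_j\Bigr)^{1/2}\le(2S_k)^{1/2}+hk^{1-H+o(1)}.$$

With $h\sim k^{-1-\varepsilon}$, the last term is $h^Hk^{-\varepsilon(1-H)+o(1)}$, which is negligible. Hence $S_k\ge k^{-\alpha(1+\varepsilon)+o(1)}$ for every $\varepsilon>0$. Thus $\hat D_k\to2-\frac12\alpha=D$. □

**4.3. *Proof of Theorem* 2.4.** Let $\Omega$ be the space of continuous paths vanishing at 0, and put $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. The flow

$$\Theta_t(\omega,y)=(\theta_t\omega,\ y+\omega(t))$$

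preserves $P\times dy$. Let $\mathcal I$ be its invariant $\sigma$-field, modulo null sets.

*Step* 1: *recurrence.* Let $F_n$ be the event that $\int_0^\infty1\{|X(t)|\le1\}\,dt\le n$. For any interval $I$ of length 1, the times $t\in[0,T]$ at which $\theta_tX\in F_n$ and $X(t)\in I$ have measure at most $n$. This follows by looking forward from such a time close to their infimum. Therefore

$$TP(F_n)\le n(2\varepsilon T+2)+TP\{|X(1)|>\varepsilon T^{1-H}\}.$$

Divide by $T$, and let $T\to\infty$ and then $\varepsilon\to0$. This gives $P(F_n)=0$. The same argument applies in reversed time.

*Step* 2: *invariant functions can be read from either side.* Let $q(\omega,y)=q(y)$ be the standard normal density. By Step 1, $\int_0^\infty q\circ\Theta_t\,dt=\infty$ almost everywhere. Under this condition, the ratio ergodic theorem of Hopf (1937) states that, for bounded $f$,

$$\frac{\int_0^T(fq)\circ\Theta_t\,dt}{\int_0^Tq\circ\Theta_t\,dt}\to E_q(f\mid\mathcal I)\quad\text{a.e.},$$

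where $E_q$ refers to the probability measure $P\times q\,dy$.

Suppose that $f$ depends only on $y$ and $\omega|_{[-k,k]}$. Discarding $[0,k]$ from both integrals shows that the limit depends only on $y$ and $\omega|_{[0,\infty)}$. Such $f$ are dense in $L^1(P\times q\,dy)$. So every bounded invariant $\Phi$ has a version depending only on $y$ and the future. Likewise, it has a version depending only on $y$ and the past. By invariance under $\Theta_1$, there are Borel functions $\Phi^\pm$ such that, almost surely,

$$\Phi(X,y)=\Phi^-(X^-,y)=\Phi^+\{X^+,y+X(1)\}\quad\text{for almost all }y. \tag{4.10}$$

*Step* 3: *the two alternatives.* Choose a bounded $\Phi$ which generates $\mathcal I$. Let $G(\omega)$ be the closed group of those $z$ for which $\Phi(\omega,\cdot+z)=\Phi(\omega,\cdot)$ almost everywhere. Every invariant function is a function of $\Phi$, so $G$ is almost surely independent of the choice of generator. Invariance gives $G(\theta_t\omega)=G(\omega)$ almost surely.

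The map $(\omega,y)\mapsto(c^{-H}\omega(c\,\cdot),c^{-H}y)$ preserves null sets and $\mathcal I$. Hence

$$G\{c^{-H}\omega(c\,\cdot)\}=c^{-H}G(\omega)\quad\text{a.s.}$$

If $G=a\mathbb Z$ with $0<a<\infty$ had positive probability, the law of $a$ on that event would be a nonzero finite measure on $(0,\infty)$ invariant under all dilations. No such measure exists. Thus $G=\{0\}$ or $G=\mathbb R$ almost surely.

On $\{G=\{0\}\}$, (4.10) shows that $X(1)$ is the unique zero of the continuous function

$$z\mapsto\int|\Phi^-(X^-,y)-\Phi^+(X^+,y+z)|\,q(y)\,dy.$$

Let $\varphi(X^-,X^+)$ be this zero when it exists and is unique, and 0 otherwise. This defines a Borel function.

It remains to show that $D=2-H$ almost surely on $\{G=\mathbb R\}$. That also proves the last assertion of the theorem, because this event is shift invariant. Conditioning on the event preserves self-similarity and stationarity of increments, so we may assume it has probability 1. By Lemma 4.3, only the lower bound is needed.

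*Step* 4: *spreading of heights.* Bounded invariant functions are now constant in $y$. They therefore annihilate $\psi(y)=1_{[0,1]}(y)-1_{[1,2]}(y)$. By the Hahn–Banach theorem, $\psi$ lies in the closed span, in $L^1(P\times dy)$, of the functions $f\circ\Theta_t-f$. Consequently $T^{-1}\int_0^T\psi\circ\Theta_t\,dt\to0$ in that space.

Let $U,U'$ be uniform on $[0,1)$, independent of each other and of $X$. Let $p_\rho$ be the conditional density of $Y_\rho=X(U)-\rho U'$ given $X$. By self-similarity, with $\rho=T^{-H}$, the convergence just proved reads

$$E\int|p_\rho(y)-p_\rho(y+\rho)|\,dy\to0,\qquad\rho\to0. \tag{4.11}$$

Put $\Gamma(x)=x\log(1+x)$. The function $x\log x-\Gamma(x)$ is convex, and comparison with $x\log x$ gives

$$\tfrac12\{\Gamma(a)+\Gamma(b)\}-\Gamma\{\tfrac12(a+b)\}\le\tfrac12|a-b|,\qquad a,b\ge0.$$

Let $e(\rho)=E\int\Gamma(p_\rho)$, which is finite because $p_\rho\le1/\rho$. Since $p_{2\rho}=\frac12\{p_\rho+p_\rho(\cdot+\rho)\}$, (4.11) gives $e(\rho)\le e(2\rho)+o(1)$. Thus $e(\rho)=o\{\log(1/\rho)\}$. By Markov's inequality,

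$$P\{p_\rho(Y_\rho)>\rho^{-\varepsilon}\}\to0\quad\text{for every }\varepsilon>0. \tag{4.12}$$

*Step* 5: *counting intervals.* Fix $R>0$ and an integer $N\ge2$, and put $\rho_k=N^{-kH}$. Let $B$ be an $N$-adic interval of generation $k\ge1$, with left endpoint $t_B$. Call $B$ *calm* if $\sup_B|X-X(t_B)|\le R\rho_k$. If $B$ is calm, let $n(B)$ be twice the number of intervals $B'$ with the same parent for which

$$|X(t_{B'})-X(t_B)|\le2(R+1)\rho_k.$$

Otherwise, put $n(B)=2N$.

Say that $B$ is *near* $y$ if $\inf_B|X-y|\le\rho_k$. Among the children of one interval which are near $y$, the calm ones contribute at most $\frac12$ to $\sum1/n(B)$, and so do the others. The parent of an interval near $y$ is also near $y$. By induction, for $I$ of generation $i<k$,

$$\sum_B\ \prod_{l=i+1}^kn(B_l)^{-1}\le1. \tag{4.13}$$

Here the sum is over the intervals $B\subseteq I$ of generation $k$ which are near $y$, and $B_l$ is the ancestor of $B$ in generation $l$.

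Let $B_k(U)$ be the interval of generation $k$ containing $U$, and put $\xi_k=\log_Nn\{B_k(U)\}\in[0,2]$. Rescaling $B_1(U)$ to $[0,1)$, together with the path and the point $U$, preserves the law of $(X|_{[0,1]},U)$. So $(\xi_k)$ is stationary. By Birkhoff's theorem its averages converge almost surely to a conditional expectation $\bar\xi$ of $\xi_1$.

We next bound $\xi_1$. Write $\rho=\rho_1$, and let $c(y)$ count the intervals $B'$ of generation 1 with $|X(t_{B'})-y|\le3(R+1)\rho$. Then $\int c=6(R+1)N^{1-H}$. If $B_1(U)$ is calm, then $n\{B_1(U)\}\le2c(Y_\rho)$. Hence

$$P(\xi_1>1-H+2\varepsilon)\le P\Bigl(\sup_{[0,1]}|X|>R\Bigr)+P\{p_\rho(Y_\rho)>N^\varepsilon\}+12(R+1)N^{-\varepsilon}.$$

Fix $0<\varepsilon<H/3$. By (4.12), the right side is arbitrarily small if first $R$ and then $N$ are large. Put $b=1-H+3\varepsilon$. Since $\xi_1\le2$, the inequalities of Jensen and Markov show that $P(\bar\xi\ge b)$ is also arbitrarily small.

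Finally, take a path for which $\bar\xi<b$ on a set of values of $U$ of positive measure. By Egorov's theorem there is a set $A$ of positive measure on which, for all large $i$ and with $k=\lfloor i/H\rfloor$,

$$\xi_{i+1}+\dots+\xi_k\le b(k-i).$$

By (4.13), at most $N^{b(k-i)}$ intervals of generation $k$ in $I$ both meet $A$ and are near $y$. Lift Lebesgue measure on $A$ to the graph. Since $\rho_k\ge N^{-i}$, the rectangle $I\times[y-N^{-i},y+N^{-i}]$ has mass at most $N^{-k+b(k-i)}$. The mass distribution principle gives

$$D\ge1+(1-b)\frac{1-H}{H}=2-H-\frac{3\varepsilon(1-H)}{H}.$$

This holds with probability arbitrarily close to 1, and hence almost surely. Letting $\varepsilon\to0$ completes the proof. □

## REFERENCES

ADLER, R. J. (1981). *The Geometry of Random Fields.* Wiley, New York.

ATKINSON, G. (1976). Recurrence of co-cycles and random walks. *J. London Math. Soc.* (2) **13** 486–488.

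BENASSI, A., COHEN, S. and ISTAS, J. (2003). Local self-similarity and the Hausdorff dimension. *C. R. Math. Acad. Sci. Paris* **336** 267–272.

BERMAN, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** 69–94.

BERMAN, S. M. (1983). Local nondeterminism and local times of general stochastic processes. *Ann. Inst. H. Poincaré Sect. B* **19** 189–207.

CHAN, G., HALL, P. and POSKITT, D. S. (1995). Periodogram-based estimators of fractal properties. *Ann. Statist.* **23** 1684–1711.

CHAN, G. and WOOD, A. T. A. (2004). Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields. *Ann. Statist.* **32** 1222–1260.

CONT, R. and DAS, P. (2026). Measuring the roughness of a signal. arXiv:2610.05457.

DOLGOPYAT, D. (1998). On decay of correlations in Anosov flows. *Ann. of Math.* **147** 357–390.

GHOSH, S. and PERES, Y. (2017). Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Math. J.* **166** 1789–1858.

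GNEITING, T., ŠEVČÍKOVÁ, H. and PERCIVAL, D. B. (2012). Estimators of fractal dimension: assessing the roughness of time series and spatial data. *Statist. Sci.* **27** 247–277.

HALL, P. and ROY, R. (1994). On the relationship between fractal dimension and fractal index for stationary stochastic processes. *Ann. Appl. Probab.* **4** 241–253.

HOCHMAN, M. and SHMERKIN, P. (2012). Local entropy averages and projections of fractal measures. *Ann. of Math.* **175** 1001–1059.

HOPF, E. (1937). *Ergodentheorie.* Springer, Berlin.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

KAMAE, T. (2001). Stochastic analysis based on deterministic Brownian motion. *Israel J. Math.* **125** 317–346.

KERCHEV, G., NOURDIN, I., SAKSMAN, E. and VIITASAARI, L. (2021). Local times and sample path properties of the Rosenblatt process. *Stochastic Process. Appl.* **131** 498–522.

KÔNO, N. (1986). Hausdorff dimension of sample paths for self-similar processes. In *Dependence in Probability and Statistics* 109–117. Birkhäuser, Boston.

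LAI, C.-K., LAU, K.-S. and ZHANG, P.-F. (2026). Hausdorff dimension of images and graphs of some random complex series. arXiv:2603.05986.

LÊ, K. (2022). Quantitative John–Nirenberg inequality for stochastic processes of bounded mean oscillation. Preprint.

LIU, P. (2026). Hausdorff dimension of graphs of Weierstrass-type functions. arXiv:2612.15169.

MCMULLEN, C. (1984). The Hausdorff dimension of general Sierpiński carpets. *Nagoya Math. J.* **96** 1–9.

NOLAN, J. P. (1989). Local nondeterminism and local times for stable processes. *Probab. Theory Related Fields* **82** 387–410.

PITT, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* **27** 309–330.

REN, H. and SHEN, W. (2021). A dichotomy for the Weierstrass-type functions. *Invent. Math.* **226** 1057–1100.

ROUEFF, F. (2003). New upper bounds of the Hausdorff dimensions of graphs of continuous functions. *Math. Proc. Cambridge Philos. Soc.* **135** 219–237.

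SCHMIDT, K. (1977). *Cocycles on Ergodic Transformation Groups.* Macmillan, Delhi.

TAQQU, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. *Z. Wahrsch. Verw. Gebiete* **50** 53–83.

URBAŃSKI, M. (1990). The Hausdorff dimension of the graphs of continuous self-affine functions. *Proc. Amer. Math. Soc.* **108** 921–930.

XIAO, Y. (1997). Hölder conditions for the local times and the Hausdorff measure of the level sets of Gaussian random fields. *Probab. Theory Related Fields* **109** 129–157.

XIAO, Y. and LIN, H. (1994). Dimension properties of sample paths of self-similar processes. *Acta Math. Sinica (N.S.)* **10** 289–300.
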